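\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,a4wide,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\nul}{nul}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

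\title{Atoms of the limiting spectral measure for sums of permutation invariant random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A_N$ and $B_N$ be independent Hermitian random matrices, one of them permutation invariant, whose spectral distributions converge in probability to probability measures $\mu$ and $\nu$. The limiting spectrum of $A_N+B_N$ is not determined by $\mu$ and $\nu$. We prove that, nevertheless, the largest atom of any limit point of its mean spectral distribution is at most the average of the largest atoms of $\mu$ and $\nu$. In particular, if $\mu$ and $\nu$ have no atoms, neither does the limit. Both coefficients $1/2$ are optimal and, unlike for classical or free convolution, one atomless summand is not enough. The main step is a bound on the expected nullity of a Hermitian matrix perturbed by an i.i.d.\ diagonal matrix with finitely supported law.
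\end{abstract}

\tableofcontents

\section{Introduction}

A basic question about the sum of two large independent random matrices is how much of its spectrum can accumulate at one point. For a probability measure $\mu$, write
\[
Q(\mu):=\max_x\mu(\{x\}),
\]
and suppose that the empirical spectral distributions (ESD) of the two matrices converge to $\mu$ and $\nu$. If one matrix is unitarily invariant, the ESD of the sum converges to the free convolution $\mu\boxplus\nu$ \cite{Voi}. The description of its atoms by Bercovici and Voiculescu \cite{BV} gives $Q(\mu\boxplus\nu)=(Q(\mu)+Q(\nu)-1)_+$. If both matrices are diagonal with exchangeable entries, the limit is the classical convolution, and $Q(\mu*\nu)\leq\min\{Q(\mu),Q(\nu)\}$. In either case, a single atomless summand rules out atoms.

Both situations are instances of invariance in law under conjugation by permutation matrices, a class that also contains sparse random graphs and heavy-tailed matrices. Under suitable boundedness and factorization assumptions, independent matrices of this class are asymptotically traffic independent \cite{Male} and asymptotically free over the diagonal \cite{ACDGM}. Imbert \cite{Imb} recently realized the free sum over the diagonal of $A$ and $B$ as an operator $a+b$ on an infinite graph, and compared the diagonal-valued Cauchy transforms of $A+B$ and $a+b$ at large arguments. The spectral measure of $a+b$ depends on the eigenvectors of $A$ and $B$, so that a given pair $(\mu,\nu)$ leads to many different limits. In this article we ask whether $\mu$ and $\nu$ alone still control the atoms of all these limits. For instance, can two atomless spectra produce an atom?

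The closest results we know of do not answer this. Belinschi, Bercovici and Liu \cite{BBL} describe the atoms of an operator-valued free convolution through kernels of the summands shifted by elements of the amalgamating algebra. Freeness over the diagonal cannot by itself give a bound in terms of $\mu$ and $\nu$, since a diagonal matrix is free over the diagonal from its opposite. Arizmendi, C\'ebron, Speicher and Yin \cite{ACSY} show that free variables have the smallest possible atoms, which is a bound in the other direction. For sparse graphs, there are formulas for atoms in the locally tree-like case \cite{BLS,Sal} and criteria for the existence of a continuous part \cite{BSV}. These use the geometry of the graph.

Theorem \ref{thmA} states that if the matrices are independent, one of them is permutation invariant, and their ESD converge in probability to $\mu$ and $\nu$, then every limit point $\rho$ of the mean ESD of the sum satisfies
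\[
Q(\rho)\leq\frac{Q(\mu)+Q(\nu)}{2}.
\]
Nothing is assumed on the norms, the entries or the traffic distributions. The same bound holds for products of unitary matrices. Equality is attained for $Q(\nu)=1/2$ and every value $Q(\mu)\in[0,1/2]$, see Example \ref{ex}. Thus an atom of mass $1/4$ can appear although $\mu$ has none. Our result concerns atoms only, and we do not obtain an explicit modulus of continuity for $\rho$.

Theorem \ref{thmB} deals with a deterministic matrix perturbed by an i.i.d.\ diagonal matrix with finitely supported law $\beta$. The one-site argument that goes back to Wegner \cite{Weg} bounds the mean nullity per site by $Q(\beta)$. We bound it by $\frac12\sum_c\beta(\{c\})^2+\frac12Q(\mu)$. The proof of Theorem \ref{thmA} rests on a version of this inequality and needs the exact constant $\frac12$ in its first term.

Several tools are borrowed. We use an interpolation in the manner of \cite{BGT,Sal2}, with an adaptive choice of the fields as in \cite{BM}. Atoms are read from angular derivatives as in \cite{BV,BBL}, see also \cite{Sal}. The combinatorial part draws on multimatroids and $k$-submodular functions \cite{Bou,HK}, on Fujishige's decomposition of a polymatroid \cite{Fuj}, and on bounds for the rank of a random set such as those of \cite{CCPV}. We prove the versions that we need.

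\paragraph{Organization of the paper}
Section 2 introduces a notion of nullity suited to limiting measures and states the theorems. In Section 3 we attach a random analytic function to a unitary matrix and study its boundary behavior. Section 4 describes how kernels depend on a diagonal potential. The theorems are proved in Section 5, with the help of an elementary inequality given in the appendix.

\section{Statement of the main theorems}

\subsection{Notions of rank over the diagonal}\label{sec:setting}

We write $\mu_X$ for the ESD of a normal matrix $X$, and $\T$ for the unit circle. A random matrix is \emph{permutation invariant} if conjugating it by any fixed permutation matrix preserves its law.

An atom of a limiting measure accounts for eigenvalues that are only close to a given point. They become exact eigenvalues in an ultraproduct. Let $N$ range over an infinite set of integers, and let $\omega$ be a free ultrafilter on this set. Fix deterministic unitary matrices $U_N$ of size $N$ such that $\mu_{U_N}$ converges weakly to a measure $\mu$ on $\T$.

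Let $(\M,\tau)$ be the tracial ultraproduct of the algebras $M_N(L^\infty([0,1]^{\mathbb N}))$, equipped with the traces $\frac1N\E\Tr$. It is a finite von Neumann algebra, and it contains the unitary $U:=(U_N)$, whose spectral distribution is $\mu$. The diagonal matrices give an abelian subalgebra $\D$, and extraction of the diagonal gives the trace preserving conditional expectation $\Delta:\M\to\D$. Every element has a representative whose $N$-th term depends on finitely many coordinates of $[0,1]^{\mathbb N}$. We can therefore always draw \emph{fresh} random variables, independent of the representatives already in use.

We call the projections of $\D$ \emph{sets}, and use set notation for them. The algebra $\M$ acts on $L^2(\M)$ by left multiplication, and $\|\cdot\|_2$ is the norm of this space. The von Neumann dimension of the closure of a right invariant subspace is denoted by $\dim$, and $\rk X$ is the dimension of the range of $X$. The rank-nullity formula holds for these notions \cite[Chapter 1]{Luck}.

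\begin{definition}
A \emph{potential} is an element $y\in\D$ with values in $\T\cup\{0\}$. Its nonzero values are its \emph{colors}. We set
\[
K(y):=\ker(1-y^*U),\qquad \nul(y):=\dim K(y)=\dim\ker(1-Uy^*).
\]
\end{definition}

Since $U$ is an isometry, $\psi\in K(y)$ if and only if $\psi=|y|\psi$ and $U\psi=y\psi$. For every set $F$ we thus have $K(yF^c)=\{\psi\in K(y):F\psi=0\}$, and
\begin{equation}\label{erase}
\nul(y)-\nul(yF^c)=\dim FK(y)\in[0,\tau(F)].
\end{equation}
In particular $|\nul(y)-\nul(y')|\leq\tau(\{y\neq y'\})$.

For a finite set of colors $\CC\subset\T$, let
\[
\Sigma:=\Big\{\beta\in[0,1]^{\CC}:\ |\beta|:=\sum_c\beta_c\leq1\Big\},\qquad \|\beta\|^2:=\sum_c\beta_c^2 .
\]
For $\beta\in\Sigma$ we define $\NN(\beta):=\nul(y)$, where the diagonal entries of $y_N$ are independent, equal to $c$ with probability $\beta_c$ and to $0$ with probability $1-|\beta|$.

\subsection{Main theorems and sketch of the proof}

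\begin{theorem}\label{thmA}
Let $A_N$ and $B_N$ be independent Hermitian random matrices of size $N$, one of which is permutation invariant. Assume that $\mu_{A_N}$ and $\mu_{B_N}$ converge weakly in probability to deterministic probability measures $\mu$ and $\nu$. Then every weak limit point $\rho$ of $\E\mu_{A_N+B_N}$ satisfies
\begin{equation}\label{main}
Q(\rho)\leq\frac{Q(\mu)+Q(\nu)}2 .
\end{equation}
In particular, $\rho$ has no atoms if $\mu$ and $\nu$ have none. The same holds for unitary matrices $A_N$ and $B_N$, with the product $A_NB_N$ in place of the sum.
\end{theorem}

\begin{theorem}\label{thmB}
Let $D_N$ be a diagonal matrix of size $N$ with i.i.d.\ entries, whose law $\beta$ has finite support in $\R$, and set $s:=\sum_c\beta(\{c\})^2$.
\begin{enumerate}
\item If $A_N$ are deterministic Hermitian matrices and $\mu_{A_N}$ converges weakly to a probability measure $\mu$, then every weak limit point $\rho$ of $\E\mu_{A_N+D_N}$ satisfies $Q(\rho)\leq\frac12(s+Q(\mu))$.
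\item For every deterministic Hermitian matrix $A$ of size $N$,
\[
\E\dim\ker(A+D_N)\leq\frac{Ns}2+\frac12\max_{c\in\R}\dim\ker(A-c).
\]
\end{enumerate}
\end{theorem}

\begin{example}\label{ex}
Let $N$ be even and $q\in[0,1]$. Let $B_N$ be diagonal with i.i.d.\ uniform signs, so that $Q(\nu)=1/2$. Let $A_N$ be block diagonal. An asymptotic proportion $q$ of its blocks are $\diag(1,-1)$, and the others are
\[
\begin{pmatrix}\cosh t&\sinh t\\ \sinh t&\cosh t\end{pmatrix},
\]
with values of $t$ equidistributed in $[1,2]$. These have eigenvalues $e^{\pm t}$, so $Q(\mu)=q/2$. After adding $B_N$, a block of the first kind has mean nullity $1$. A block of the second kind becomes singular when its two signs differ, so it has mean nullity $1/2$. Hence $\rho(\{0\})\geq(1+q)/4$, and equality holds in \eqref{main}. Taking $q=0$, and exchanging the two matrices, shows that neither coefficient $1/2$ can be lowered.
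\end{example}

Both theorems rely on the following inequality.

\begin{proposition}\label{core}
In the setting of Section \ref{sec:setting}, for every finite $\CC\subset\T$ and every $\beta\in\Sigma$,
\[
\NN(\beta)\leq\tfrac12\|\beta\|^2+\tfrac12Q(\mu).
\]
\end{proposition}

The Cayley transform reduces Theorem \ref{thmA} to the atom at $1$ of $U_NPV_NP^*$, where $P$ is a uniform permutation matrix. An interpolation bounds this atom by $\kappa_U+\kappa_V$, each term depending on one factor only, and we show that $\kappa_U\leq\sup_\beta(\NN(\beta)-\frac12\|\beta\|^2)$.

The idea behind Proposition \ref{core} is that $\langle\beta,\nabla\NN(\beta)\rangle$ is the size of the support of the kernel. At a maximum of $\NN(\beta)-\frac12\|\beta\|^2$, this size is $\|\beta\|^2$. The proposition would follow if no kernel had a dimension larger than half the size of its support. All violations of this property turn out to be governed by a single potential $x$, and the assumption on $\mu$ limits the linear dependencies within each color of $x$.

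\section{Explicit construction of the cavity field}

We begin with a Schur complement identity.

\begin{lemma}\label{schur}
Let $W$ and $C$ be matrices with $\|W\|<1$ and $\|C\|\leq1$. Assume that the rows and columns of $C$ with indices in $O$ vanish, and let $R$ be the $O\times O$ block of $(1-WC)^{-1}W$. Then $\|R\|\leq\|W\|$, and for every matrix $C'$ supported on $O\times O$,
\[
\det(1-W(C+C'))=\det(1-WC)\det(1-RC').
\]
\end{lemma}

\begin{proof}
The identity follows by factoring out $1-WC$. Let $v$ be supported on $O$, and let $w=(1-WC)^{-1}Wv$. Then $w=W(v+Cw)$, with $v\perp Cw$ and $\|Cw\|\leq\|w_{O^c}\|$. Hence $\|w\|^2\leq\|W\|^2(\|v\|^2+\|w_{O^c}\|^2)$, which gives $\|w_O\|\leq\|W\|\|v\|$.
\end{proof}

Let $|z|<1$ and $\Theta=\diag(\theta_1,\dots,\theta_N)$ with $|\theta_j|\leq1$. Let $\Theta_i$ be obtained from $\Theta$ by replacing $\theta_i$ with $0$. The \emph{cavity field} at $i$ is
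\[
h_i(z,\Theta):=\big[(1-zU_N\Theta_i^*)^{-1}zU_N\big]_{ii}.
\]
It does not depend on $\theta_i$. By Lemma \ref{schur} and the Sherman--Morrison formula, $|h_i|\leq|z|$ and
\begin{equation}\label{rankone}
\frac{\det(1-zU_N\Theta^*)}{\det(1-zU_N\Theta_i^*)}=1-\bar\theta_ih_i,\qquad
\big[(1-zU_N\Theta^*)^{-1}\big]_{ii}=\frac1{1-\bar\theta_ih_i}.
\end{equation}

Let $\Sch$ be the set of analytic functions on the unit disc such that $|f(z)|\leq|z|$. It is compact and metrizable for locally uniform convergence. If $f_1,\dots,f_N$ are analytic and bounded by $1$, the functions
\begin{equation}\label{recursion}
g_i(z):=h_i\big(z,\diag(f_1(\bar z),\dots,f_N(\bar z))\big)
\end{equation}
belong to $\Sch$. Let $I$ be an independent uniform index. By the Schauder--Tychonoff theorem, there is a law $\mathbf p_N$ on $\Sch$ such that $g_I$ has law $\mathbf p_N$ when the $f_j$ are i.i.d.\ with law $\mathbf p_N$. The pair $(f_I,g_I)$ then has law $\mathbf p_N^{\otimes2}$.

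This law solves a variational problem. For a probability measure $\alpha$ on the closed unit disc, set $\hat\alpha(k):=\int\theta^k\,d\alpha(\theta)$ and $\EE(\alpha):=\sum_{k\geq1}|\hat\alpha(k)|^2/k$. For $z\in[0,1)$, define
\begin{equation}\label{variational}
\FF_{U_N}(z):=\max_\alpha\Big\{-\frac1N\E\log|\det(1-zU_N\Theta^*)|-\frac12\EE(\alpha)\Big\},
\end{equation}
where the entries of $\Theta$ are i.i.d.\ with law $\alpha$. The maximum exists by upper semicontinuity.

\begin{lemma}\label{integral}
If $f$ and $g$ are independent with law $\mathbf p_N$, then
\[
\FF_{U_N}(z)=\int_0^z\E\Re\frac{\overline{f(t)}g(t)}{1-\overline{f(t)}g(t)}\,\frac{dt}t .
\]
\end{lemma}

\begin{proof}
Fix $z$, and let $\mathcal T\alpha$ be the law of $h_I(z,\Theta)$. Let $\alpha$ be a maximizer. By \eqref{rankone} and the series of the logarithm, the derivative of the functional at $\alpha$ in the direction $\mathcal T\alpha-\alpha$ is $\sum_k|\widehat{\mathcal T\alpha}(k)-\hat\alpha(k)|^2/k$. Hence $\widehat{\mathcal T\alpha}=\hat\alpha$. Expanding in powers of the $\bar\theta_j$ shows that both $\widehat{\mathcal T\alpha}$ and the functional depend on $\alpha$ only through $\hat\alpha$. It follows that $\widehat{\mathcal T^n\alpha}=\hat\alpha$ for all $n$.

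Iterate \eqref{recursion} $n$ times, once from constant functions of law $\alpha$ and once from functions of law $\mathbf p_N$, using the same random indices. Each iteration increases the order of vanishing of the difference at $0$. By the Schwarz lemma, the two results differ at $z$ by at most $2z^n$. So $\mathcal T^n\alpha$ converges to the law of $f(z)$. This law therefore has the moments $\hat\alpha$, and is a maximizer too.

The function $\FF_{U_N}$ is locally Lipschitz and vanishes at $0$. Wherever it is differentiable, its derivative is that of the functional with a maximizer held fixed. This gives $z\FF_{U_N}'(z)=\frac1N\E\Re\Tr[(1-zU_N\Theta^*)^{-1}-1]$, and we conclude by \eqref{rankone}.
\end{proof}

Let $\mathbf p:=\lim_\omega\mathbf p_N$. From now on, $f$ and $g$ are independent with law $\mathbf p$. By the Julia--Carath\'eodory theorem \cite[Chapter 4]{Sha}, the limit
\[
d(f):=\lim_{t\uparrow1}\frac{1-|f(t)|}{1-t}\in[1,\infty]
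\]
exists. When it is finite, $f(t)=f(1)(1-d(f)(1-t))+o(1-t)$ for some $f(1)\in\T$. Let $\Lambda$ be the event that $d(f)$ and $d(g)$ are finite and $f(1)=g(1)$. Then
\begin{equation}\label{JC}
\frac{1-t}{1-\overline{f(t)}g(t)}\ \xrightarrow[t\uparrow1]{}\ \frac{\1_\Lambda}{d(f)+d(g)},
\end{equation}
and the left-hand side has modulus at most $1$. Lemma \ref{integral} and dominated convergence give
\begin{equation}\label{kappa}
\lim_{z\uparrow1}\frac{\lim_\omega\FF_{U_N}(z)}{-\log(1-z)}=\E\frac{\1_\Lambda}{d(f)+d(g)}=:\kappa_U .
\end{equation}

\begin{proposition}\label{boundary}
We have $\kappa_U\leq\sup\{\NN(\beta)-\frac12\|\beta\|^2\}$, where the supremum is over all finite $\CC\subset\T$ and all $\beta\in\Sigma$.
\end{proposition}

\begin{proof}
For each $N$, draw $f_1,\dots,f_N$ i.i.d.\ with law $\mathbf p_N$, and define $g_i$ by \eqref{recursion}. The map $\chi\mapsto(\diag(\chi(f_i,g_i)))_N$, defined for continuous $\chi$, extends to a trace preserving embedding of $L^\infty(\Sch^2,\mathbf p^{\otimes2})$ in $\D$. We use it to view functions of $(f,g)$ as elements of $\D$. For $z\in(0,1)$, set
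\[
Y:=z\overline{f(z)},\qquad G:=(1-UY)^{-1},\qquad X:=(1-z)G,\qquad D:=\frac{1-|Y|^2}{2(1-z)}.
\]
Then $\|X\|\leq1$ and $D\geq1/2$. As $z\uparrow1$, $D$ tends to $1+d(f)$, and by \eqref{rankone} $\Delta X$ tends to the right-hand side of \eqref{JC}. The identities
\[
G+G^*-1=G^*(1-|Y|^2)G=GU(1-|Y|^2)U^*G^*
\]
give
\begin{equation}\label{ward}
X^*DX\leq\Re X,\qquad XX^*\leq2\Re X .
\end{equation}

By the second inequality, $\|\1_{\Lambda^c}X\|_2^2\leq2\Re\tau(\1_{\Lambda^c}\Delta X)\to0$. Consider the potential $y_0:=f(1)\1_\Lambda$. Since $Y\1_\Lambda\to y_0^*$ in $L^2$, we obtain
\[
(1-Uy_0^*)X=(1-z)+U(Y-y_0^*)X\longrightarrow0\quad\text{in }L^2 .
\]
Let $\Pi$ be the projection on $\ker(1-Uy_0^*)$. As $\|X\|\leq1$, the spectral theorem for $|1-Uy_0^*|$ yields $\|(1-\Pi)X\|_2\to0$.

Fix $n\geq1$, and let $D_n:=\min(D,n)$ and $X':=D_n^{1/2}XD_n^{1/2}$. By \eqref{ward}, $X'^*X'\leq\Re X'$, so $X'$ is a contraction. It is also within $o(1)$ in $L^2$ of $D_n^{1/2}\Pi XD_n^{1/2}$, whose rank is at most $\nul(y_0)$. Hence $|\tau(D_n\Delta X)|=|\tau(X')|\leq\nul(y_0)+o(1)$. Let $z\uparrow1$ and then $n\to\infty$. By the symmetry between $f$ and $g$,
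\begin{equation}\label{lower}
\nul(y_0)\geq\E\Big[\1_\Lambda\frac{1+d(f)}{d(f)+d(g)}\Big]=\kappa_U+\frac12\P(\Lambda).
\end{equation}

Set $\beta_c:=\P(d(f)<\infty,\ f(1)=c)$, so that $\P(\Lambda)=\sum_{c\in\T}\beta_c^2$. For a finite $\CC$, let $y$ be equal to $f(1)$ when $d(f)<\infty$ and $f(1)\in\CC$, and to $0$ otherwise. By \eqref{erase}, $\nul(y_0)\leq\nul(y)+\sum_{c\notin\CC}\beta_c^2$.

We claim that $\nul(y)=\NN((\beta_c)_{c\in\CC})$. Indeed, $y$ is a limit in probability of variables $\chi(f)$, where $\chi:\Sch\to\CC\cup\{0\}$ is continuous $\mathbf p$-almost everywhere. Such a variable is represented by $\diag(\chi(f_i))$, whose entries are i.i.d.\ with a law converging along $\omega$ to that of $\chi(f)$. The claim follows from the Lipschitz property of $\nul$. It remains to use \eqref{lower} and let $\CC$ exhaust $\{c:\beta_c>0\}$.
\end{proof}

\section{Kernel notions and decomposition of the diagonal}

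In this section $\CC$ is fixed, and all potentials have their colors in $\CC$. Since $U$ is unitary,
\begin{equation}\label{orth}
\langle\psi,\psi'\rangle=\langle y\psi,y'\psi'\rangle\qquad\text{for all }\psi\in K(y),\ \psi'\in K(y').
\end{equation}

\subsection{Derivatives of the nullity}

\begin{lemma}\label{sparse}
Let $\Gamma\in\M$ be positive and let $W$ be a set. Let $F\subset W$ be obtained by keeping each index of $W$ independently with probability $\varepsilon$, using fresh randomness. Then, as $\varepsilon\to0$,
\[
\rk(F\Gamma F)=\varepsilon\,\tau(W\cap\{\Delta\Gamma>0\})+o(\varepsilon).
\]
\end{lemma}

\begin{proof}
The upper bound holds because $\Gamma$ vanishes on $\{\Delta\Gamma=0\}$. For $\eta>0$, let $F':=F\cap\{\Delta\Gamma\geq\eta\}$. Two distinct indices are both kept with probability at most $\varepsilon^2$, so $\|F'(\Gamma-\Delta\Gamma)F'\|_2\leq\varepsilon\|\Gamma\|_2$. Any projection $\Pi\leq F'$ with $F'\Gamma F'\Pi=0$ therefore satisfies $\eta^2\tau(\Pi)\leq\varepsilon^2\|\Gamma\|_2^2$. Thus
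\[
\rk(F\Gamma F)\geq\varepsilon\,\tau(W\cap\{\Delta\Gamma\geq\eta\})-\varepsilon^2\|\Gamma\|_2^2/\eta^2 .
\]
Divide by $\varepsilon$, and let $\varepsilon\to0$ and then $\eta\to0$.
\end{proof}

Let $e_1,\dots,e_m$ be a partition of $1$ into sets with $w_j:=\tau(e_j)>0$. For $\gamma=(\gamma^1,\dots,\gamma^m)\in\Sigma^m$, let $y$ be obtained by coloring the indices of $e_j$ independently according to $\gamma^j$, using fresh randomness. We set $\NN(\gamma):=\nul(y)$. By \eqref{erase}, this function is Lipschitz and nondecreasing. Moreover $\NN(\beta,\dots,\beta)=\NN(\beta)$. We write $\partial_{j,c}$ for the derivative with respect to $\gamma^j_c$.

\begin{lemma}\label{derivative}
Let $\gamma$ be an interior point at which $\NN$ is differentiable. Then $\sum_c\partial_{j,c}\NN(\gamma)\leq w_j$ for all $j$. Moreover, there is a set $Z$ such that $\nul(yZ)=\nul(y)$ and
\[
\tau(Z\cap e_j\cap\{y=c\})=\gamma^j_c\,\partial_{j,c}\NN(\gamma)\qquad\text{for all }j,c.
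\]
\end{lemma}

\begin{proof}
Let $F\subset\{y=0\}$. By \eqref{orth}, the spaces $FK(y+cF)$, $c\in\CC$, are pairwise orthogonal. So \eqref{erase} gives $\sum_c[\nul(y+cF)-\nul(y)]\leq\tau(F)$. Choose $F$ by keeping each index of $e_j\cap\{y=0\}$ with probability $\varepsilon/(1-|\gamma^j|)$. Then $\tau(F)=\varepsilon w_j$, and passing from $y$ to $y+cF$ increases $\gamma^j_c$ by $\varepsilon$. This proves the first claim.

Let $\Pi$ be the projection on $K(y)$, and $Z:=\{\Delta\Pi>0\}$. Then $Z^c\Pi=0$, so $\nul(yZ)=\nul(y)$. Now choose $F$ by keeping each index of $e_j\cap\{y=c\}$ with probability $\varepsilon$. Passing from $y$ to $yF^c$ multiplies $\gamma^j_c$ by $1-\varepsilon$, and lowers the nullity by $\rk(F\Pi F)$. We conclude by Lemma \ref{sparse}.
\end{proof}

\subsection{Decomposition of the diagonal}

For a potential $x$ and a set $T\subset\{x\neq0\}$, write
\[
r(T):=\rk((U-x)T)=\tau(T)-\nul(xT).
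\]
Being the dimension of a span, $r$ is nondecreasing and submodular.

\begin{proposition}\label{decomposition}
Let $n\geq1$ and $\delta=1/(2n)$. There exist a potential $x$, a subset $J$ of $S:=\{x\neq0\}$, and an element $p\in\D$ with finitely many values in $(0,1/2]$, equal to $1/2$ outside $S$, with the following properties.
\begin{enumerate}
\item[(i)] For every potential $y$, setting $T=\{y=x\}\cap S$,
\[
\nul(y)\leq\nul(xT)+\tau\big(p\,\1_{y\neq0,\ y\neq x}\big).
\]
\item[(ii)] For every $T\subset S$, $r(T)\geq\tau(pT)-\delta$.
\item[(iii)] For every $c\in\CC$, $\tau(\{x=c\}\setminus J)\leq\mu(\{c\})+\delta$.
\item[(iv)] For every $c\in\CC$ and $t<1/2$, $\tau(J\1_{x=c}\1_{p\leq t})\leq\tau(Jp\1_{p\leq t})$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction of $x$.} Let $x$ minimize $\frac12\tau(|y|)-\nul(y)$ over all potentials. To see that the minimum is attained, take a minimizing sequence $y^{(l)}$, and let $\Pi^{(l)}$ be the projection on $K(y^{(l)})$. At size $N$, use the representatives of index $l(N)$, where $l(N)\to\infty$ slowly enough along $\omega$. This diagonal argument preserves the relation $(1-y^*U)\Pi=0$ and the limit of $\frac12\tau(|y|)-\tau(\Pi)$.

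Given $y$, split $\{y\neq0\}$ into $T$, the remaining part $C$ inside $S$, and the part $O$ outside $S$. By \eqref{orth}, $(1-x^*y)CK(y)$ is orthogonal to $CK(x)$. Since $1-x^*y$ is invertible on $C$, \eqref{erase} gives
\[
\nul(y)-\nul(xT+yO)=\dim CK(y)\leq\tau(C)-\dim CK(x)=r(S)-r(S\setminus C).
\]
Next, the inclusion $K(xT+yO)\subset K(x+yO)$ and the minimality of $x$ give
\[
\nul(xT+yO)-\nul(xT)\leq\dim OK(x+yO)=\nul(x+yO)-\nul(x)\leq\tfrac12\tau(O).
\]
Therefore
\begin{equation}\label{three}
\nul(y)\leq\nul(xT)+r(S)-r(S\setminus C)+\tfrac12\tau(O).
\end{equation}

\emph{Construction of $J$.} Let $S_c:=\{x=c\}$ and $\eta\in(0,1)$. At size $N$, scan the columns of $U_N-c$ with indices in $S_c$. Keep a column if its distance to the span of those already kept exceeds $\eta$. This defines a set $J_c\subset S_c$.

The singular values of the matrix of kept columns are at most $2$, and their product is at least $\eta^N$. So at most $N\log(2/\eta)/\log(2/t)$ of them are smaller than $t\in(0,1)$. Letting $t\to0$ gives $r(J_c)=\tau(J_c)$, and the same equality follows for all subsets of $J_c$.

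On the other hand, $(U-c)S_c$ is within $\eta$ in $L^2$ of an operator of rank at most $\tau(J_c)$. The rank is lower semicontinuous in $L^2$. For small $\eta$ we thus have
\[
\tau(J_c)\geq r(S_c)-\delta\geq\tau(S_c)-\mu(\{c\})-\delta,
\]
where we used $K(cS_c)\subset\ker(U-c)$. So $J:=\bigcup_cJ_c$ satisfies (iii).

\emph{Construction of $p$.} For $0\leq l\leq2n$, let $\lambda_l$ be equal to $\delta\min(l,n)$ on $J$ and to $\delta(l-n)_+$ on $S\setminus J$. Set $T_0:=\varnothing$, and let $T_l$ minimize $r(T)-\tau(\lambda_lT)$ over $T_{l-1}\subset T\subset S$. Minimizers exist by the same diagonal argument. Since $r$ is nondecreasing, we may take $T_l\subset J$ for $l\leq n$. By the minimality of $x$, we may take $T_{2n}=S$. Define $p:=\lambda_l$ on $T_l\setminus T_{l-1}$ and $p:=1/2$ outside $S$. Then $\delta\leq p\leq1/2$.

For $F\subset T_l\setminus T_{l-1}$, the minimality of $T_{l-1}$ and of $T_l$ gives
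\[
r(T_{l-1}\cup F)-r(T_{l-1})\geq\tau((p-\delta)F),\qquad r(T_l)-r(T_l\setminus F)\leq\tau(pF),
\]
the first inequality being trivial for $l=1$. Build a set $T\subset S$ by adding its pieces $T\cap(T_l\setminus T_{l-1})$ in increasing order of $l$. Submodularity and the first inequality yield (ii). In the same way, for $C\subset T_l$, add the pieces of $C$ to $T_l\setminus C$ in increasing order. The second inequality yields
\[
r(T_l)-r(T_l\setminus C)\leq\tau(pC).
\]
For $l=2n$, this and \eqref{three} prove (i). Finally, if $t<1/2$, then $J\cap\{p\leq t\}=T_l$ for some $l<n$. Taking $C=T_l$, we obtain $\tau(J_c\cap T_l)=r(J_c\cap T_l)\leq r(T_l)\leq\tau(pT_l)$, which is (iv).
\end{proof}

\section{Proof of the main theorems}

\subsection{Preliminary results}

We first prove Proposition \ref{core}, and then the interpolation bound. The following maximum principle turns inequalities on derivatives into bounds on a function.

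\begin{lemma}\label{maximum}
Let $H:\Sigma^m\to\R$ be Lipschitz and nondecreasing. Assume that, almost everywhere,
\[
\sum_c\partial_{j,c}H\leq w_j\quad\text{for all }j,\qquad H\leq u+\langle v,\nabla H\rangle,
\]
where $u$ and $v$ are continuous on $\Sigma^m$. Let $\Phi_1,\dots,\Phi_m$ be $C^1$ functions on $\Sigma$ such that $\sum_{c:\beta_c>0}\partial_c\Phi_j(\beta)=1$ whenever $|\beta|=1$. If $\gamma$ maximizes $H(\gamma)-\sum_jw_j\Phi_j(\gamma^j)$, then there is a vector $\xi\geq0$ such that
\[
H(\gamma)\leq u(\gamma)+\langle v(\gamma),\xi\rangle,\qquad \xi_{j,c}=w_j\partial_c\Phi_j(\gamma^j)\quad\text{whenever }\gamma^j_c>0 .
\]
\end{lemma}

\begin{proof}
Write $\Phi(\gamma')=\sum_jw_j\Phi_j(\gamma'^j)$. Let $H_\varepsilon(\gamma'):=\E H((1-\varepsilon)\gamma'+\varepsilon\zeta)$, where $\zeta$ has a smooth density compactly supported in the interior of $\Sigma^m$. Let $\gamma_\varepsilon$ maximize $H_\varepsilon-\Phi-\|\cdot-\gamma\|^2$. Then $\gamma_\varepsilon\to\gamma$ as $\varepsilon\to0$. Let $\xi$ be a limit point of $\nabla H_\varepsilon(\gamma_\varepsilon)$.

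Averaging the assumptions shows that $\xi\geq0$, that $\sum_c\xi_{j,c}\leq w_j$, and that $H(\gamma)\leq u(\gamma)+\langle v(\gamma),\xi\rangle$. The optimality of $\gamma_\varepsilon$ gives $\langle\xi-\nabla\Phi(\gamma),\gamma'-\gamma\rangle\leq0$ for all $\gamma'\in\Sigma^m$. Hence, for each $j$, the difference $\xi_{j,c}-w_j\partial_c\Phi_j(\gamma^j)$ has a constant value $\ell\geq0$ on the support of $\gamma^j$, and $\ell=0$ if $|\gamma^j|<1$. If $|\gamma^j|=1$, summing over the support gives $\ell\leq0$.
\end{proof}

We now define the comparison functions. For real $k\geq2$, $b\in[0,1]$ and $\beta\in\Sigma$, let
\[
M_t(\beta):=\sum_c(\beta_c-t)_+,\qquad \Psi_k(\beta):=\int_0^1M_t(\beta)^{k-1}dt,\qquad \varphi_k(b):=b-\frac{1-(1-b)^k}k .
\]
The function $\Psi_k$ is homogeneous of degree $k$, and $\Psi_2(\beta)=\frac12\|\beta\|^2$. It is $C^1$, with $\partial_c\Psi_k(\beta)=(k-1)\int_0^{\beta_c}M_t^{k-2}dt$. Since $-\frac{d}{dt}M_t$ is the number of colors with $\beta_c>t$, we have $\sum_c\partial_c\Psi_k(\beta)=|\beta|^{k-1}$.

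Let $\beta^{(c)}$ be $\beta$ with its coordinate $c$ replaced by $0$. We define
\[
\Phi_{k,c}(\beta):=\varphi_k(\beta_c)+\Psi_k(\beta^{(c)}).
\]
We also allow $c=0$, with the conventions $\beta_0=0$ and $\beta^{(0)}=\beta$. As $\varphi_k'(b)=1-(1-b)^{k-1}$, the function $\Phi_{k,c}$ satisfies the condition of Lemma \ref{maximum}. Writing $b_t=(\beta_c-t)_+$ and $M_t=M_t(\beta)$, we have
\begin{equation}\label{levels}
\Phi_{k,c}(\beta)=\int_0^1\big[1-(1-b_t)^{k-1}+(M_t-b_t)^{k-1}\big]dt .
\end{equation}

\begin{lemma}\label{comparison}
Let $x$, $J$, $p$ and $\delta$ be as in Proposition \ref{decomposition}. Let $(e_j)$ be a finite partition on whose sets $x$, $J$ and $p$ are constant. Denote by $x_j$ and $p_j=1/k_j$ the values of $x$ and $p$ on $e_j$. Then, for all $\beta\in\Sigma$,
\[
\NN(\beta)\leq\delta+\sum_jw_j\Phi_{k_j,x_j}(\beta).
\]
\end{lemma}

\begin{proof}
We first treat potentials that agree with $x$. In this step, $j$ ranges over the indices with $e_j\subset S$. Let $T$ contain each index of $e_j$ independently with probability $b_j$, and set $H(b):=\nul(xT)=\sum_jw_jb_j-r(T)$. We claim that
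\begin{equation}\label{matroid}
H(b)\leq\delta+\sum_jw_j\varphi_{k_j}(b_j)\qquad\text{for all }b.
\end{equation}
Let $\Pi$ be the projection on the orthogonal complement of the range of $(U-x)T$. Set $\Gamma:=(U-x)^*\Pi(U-x)$ and $\overline T:=S\cap\{\Delta\Gamma=0\}$. For $F\subset S$, we have $r(T\cup F)-r(T)=\rk(F\Gamma F)$. In particular $T\subset\overline T$ and $r(\overline T)=r(T)$. At interior points of differentiability, Lemma \ref{sparse} with $W=e_j\setminus T$ gives
\[
\tau(e_j\setminus\overline T)=(1-b_j)(w_j-\partial_jH).
\]
Property (ii), applied to $\overline T$, then yields
\[
H\leq\delta+\sum_j\big[w_jb_j-w_jp_j+p_j(1-b_j)(w_j-\partial_jH)\big].
\]
Apply Lemma \ref{maximum} with a single color and $\Phi_j=\varphi_{k_j}$. At a maximizer $b$ of $H-\sum_jw_j\varphi_{k_j}$, we get $w_j-\xi_j\leq w_j(1-b_j)^{k_j-1}$, including when $b_j=0$. So \eqref{matroid} holds at this maximizer, and hence everywhere.

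We turn to general potentials. Apply property (i) to the potential $yZ$ of Lemma \ref{derivative}, and bound the first term by \eqref{erase} and \eqref{matroid}. For almost every $\gamma\in\Sigma^m$, this gives
\[
\NN(\gamma)\leq\delta+\sum_jw_j\varphi_{k_j}(\gamma^j_{x_j})+\sum_jp_j\sum_{c\neq x_j}\gamma^j_c\,\partial_{j,c}\NN(\gamma).
\]
Apply Lemma \ref{maximum} with $\Phi_j=\Phi_{k_j,x_j}$. By Euler's identity for $\Psi_{k_j}$, at a maximizer $\gamma$ the last sum is replaced by $\sum_jw_j\Psi_{k_j}((\gamma^j)^{(x_j)})$. The maximum of $\NN-\sum_jw_j\Phi_j$ is therefore at most $\delta$. We conclude by evaluating at $(\beta,\dots,\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{core}]
We may assume that $\beta$ maximizes $\NN-\frac12\|\cdot\|^2$ on $\Sigma$. We distinguish two cases.

\emph{Case 1: $\beta_c\leq1/2$ for all $c$.} We bound the terms in Lemma \ref{comparison}. Outside $S$ we have $k_j=2$, and $\Phi_{2,0}(\beta)=\frac12\|\beta\|^2$.

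On $S\setminus J$, we use that the integrand in \eqref{levels} is at most $1$ for $t<\beta_c$, and at most $M_t$ for $t\geq\beta_c$. Thus
\[
\Phi_{k,c}(\beta)\leq\tfrac12\|\beta\|^2+\int_0^{\beta_c}(1-M_t)\,dt .
\]
The sum over $c$ of these integrals is $|\beta|-\frac12|\beta|^2\leq\frac12$. By property (iii), their total contribution is at most $\frac12(Q(\mu)+\delta)$.

On $J$, we introduce
\[
\sigma_c(k):=k\int_0^1(\beta_c-t)_+(1-M_t^{k-2})\,dt .
\]
Note that $\frac1k\sum_{c'}\sigma_{c'}(k)=\frac12\|\beta\|^2-\Psi_k(\beta)$. Applying Lemma \ref{elementary} to the integrand in \eqref{levels}, we obtain
\begin{equation}\label{good}
\Phi_{k,c}(\beta)\leq\Psi_k(\beta)+\sigma_c(k)=\tfrac12\|\beta\|^2+\sigma_c(k)-\frac1k\sum_{c'}\sigma_{c'}(k).
\end{equation}
Each $\sigma_c$ is nondecreasing and vanishes at $k=2$. So $\sigma_c(1/p)$ is a nonnegative combination of indicators $\1_{p\leq t}$ with $t<1/2$. Property (iv) gives
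\[
\tau\big(J\1_{x=c}\,\sigma_c(1/p)\big)\leq\tau\big(Jp\,\sigma_c(1/p)\big).
\]
Summing over $c$, we see that the last two terms of \eqref{good} have a nonpositive total contribution.

Altogether $\NN(\beta)\leq\frac12\|\beta\|^2+\frac12Q(\mu)+\frac32\delta$, and $\delta$ is arbitrarily small.

\emph{Case 2: $b:=\beta_c>1/2$ for some $c$.} Let $\Pi$ be the projection on $\ker(U-c)$, and $a:=\tau(\Pi)=\mu(\{c\})$. Let $y$ be an i.i.d.\ potential of law $\gamma\in\Sigma$, and $F:=\{y\neq c\}$. By \eqref{erase},
\[
\nul(cF^c)=a-\rk(F\Pi)\leq a-\tau(F\Pi)=\gamma_ca .
\]
Lemma \ref{derivative}, for the trivial partition, and \eqref{erase} applied to $yZ$ now give, almost everywhere,
\[
\NN(\gamma)\leq\gamma_ca+\sum_{c'\neq c}\gamma_{c'}\partial_{c'}\NN(\gamma).
\]
Lemma \ref{maximum} with $\Phi_1=\frac12\|\cdot\|^2$ yields $\NN(\beta)\leq ba+\|\beta^{(c)}\|^2$. Since $\|\beta^{(c)}\|\leq1-b$,
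\[
\NN(\beta)-\tfrac12\|\beta\|^2\leq ba+\frac{(1-b)^2-b^2}2=\frac a2-\Big(b-\frac12\Big)(1-a)\leq\frac{Q(\mu)}2 .\qedhere
\]
\end{proof}

The last ingredient separates the two factors of a product.

\begin{proposition}\label{interpolation}
Let $U_N$ and $V_N$ be deterministic unitary matrices of size $N$, and let $P$ be a uniform permutation matrix. For fixed $z\in(0,1)$, as $N\to\infty$,
\[
-\frac1N\E\log|\det(1-z^2U_NPV_NP^*)|\leq\FF_{U_N}(z)+\FF_{V_N}(z)+o(1).
\]
\end{proposition}

\begin{proof}
Implied constants depend only on $z$. Let $W:=z(U_N\oplus V_N)$, and call the indices of its two blocks left and right. A \emph{configuration} consists of a partial matching between left and right indices, and of labels in the closed unit disc on some unmatched indices. The other indices are \emph{open}. Its matrix $C$ has $C_{ij}=C_{ji}=1$ for each matched pair, $C_{ii}=\bar\theta$ for each index with label $\theta$, and zeros elsewhere.

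Set $L(C):=-\log|\det(1-WC)|$. On the set of contractions, $L(C)$ and $(1-WC)^{-1}W$ are $O(1)$-Lipschitz for the trace norm. The quantity to be bounded is $\frac1N\E L(C)$ for a uniform perfect matching.

Let $n_0:=\lceil N^{2/3}\rceil$ and $n:=N-n_0$. Take independent uniform orderings $(i_s)$ and $(j_s)$ of the left and right indices. For $0\leq t\leq n$, define a configuration $C_t$ as follows.
\begin{itemize}
\item For $s\leq t$, the indices $i_s$ and $j_s$ carry independent labels $\theta_s$ and $\theta'_s$, of laws $\alpha_s$ and $\alpha'_s$.
\item For $t<s\leq n$, the indices $i_s$ and $j_s$ are matched.
\item For $s>n$, they are open.
\end{itemize}
The laws are chosen recursively. Let $C_t^\circ$ be obtained from $C_{t-1}$ by opening $i=i_t$ and $j=j_t$. Let $R$ be the matrix of Lemma \ref{schur} for $C_t^\circ$ and its open indices, so that $\|R\|\leq z$. We let $\alpha_t$ and $\alpha'_t$ be the unconditional laws of $R_{ii}$ and $R_{jj}$.

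Given the configuration $C_t^\circ$, the indices $i$ and $j$ are independent and uniform among the $n_0+1$ open indices of their side. Hence $\E(|R_{ij}|+|R_{ji}|)=O(N^{-1/3})$. Let $m_k$ and $m'_k$ be the averages of the $k$-th powers of the diagonal entries of $R$ on the left and on the right. Lemma \ref{schur} gives, up to errors $O(N^{-1/3})$,
\begin{align*}
\E[L(C_t)-L(C_t^\circ)]&=-\E\log|(1-\bar\theta_tR_{ii})(1-\bar\theta'_tR_{jj})|=\EE(\alpha_t)+\EE(\alpha'_t),\\
\E[L(C_{t-1})-L(C_t^\circ)]&=-\E\log|1-R_{ii}R_{jj}|=\sum_{k\geq1}\frac{\Re\E[m_km'_k]}k .
\end{align*}

Changing one label, or composing one ordering with a transposition, changes $C_t^\circ$ by $O(1)$ in trace norm and changes at most two open indices. It therefore changes $m_k$ and $m_k'$ by $O(kz^{k-1}/n_0)$. Revealing the orderings and labels one at a time bounds their variances by $O(k^2z^{2k-2}N^{-1/3})$. Now $\E m_k=\hat\alpha_t(k)$, $\E m'_k=\hat\alpha'_t(k)$ and $2\Re(m_km'_k)\leq|m_k|^2+|m'_k|^2$. So the second line above is at most $\frac12(\EE(\alpha_t)+\EE(\alpha'_t))+O(N^{-1/3})$. Subtracting and summing over $t$, we obtain
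\[
\E L(C_0)\leq\E L(C_n)-\frac12\sum_{t=1}^n\big(\EE(\alpha_t)+\EE(\alpha'_t)\big)+O(N^{2/3}).
\]

Set $\alpha_t=\alpha_t'=\delta_0$ for $t>n$, and $\alpha:=\frac1N\sum_{t=1}^N\alpha_t$. By convexity, $\sum_t\EE(\alpha_t)\geq N\EE(\alpha)$. Consider the vector of left labels of $C_n$, with label $0$ on the open indices, and an i.i.d.\ sample of law $\alpha$. Both are exchangeable, and their empirical measures are at expected Wasserstein distance $o(1)$ from $\alpha$. They can therefore be coupled at expected $\ell^1$ distance $o(N)$. The same applies on the right.

Since $C_n$ is diagonal, $L(C_n)$ is the sum of a left and a right term. By \eqref{variational}, we get $\E L(C_0)\leq N(\FF_{U_N}(z)+\FF_{V_N}(z))+o(N)$. Finally, $C_0$ differs from a uniform perfect matching by $O(n_0)$ in trace norm.
\end{proof}

\subsection{Proof of Theorem \ref{thmA}}

We first reduce to the atom at $1$ of a product $U_NV_N$ of unitary matrices. In the unitary case, to study an atom at $w_0\in\T$, take $U_N=\bar w_0A_N$ and $V_N=B_N$.

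In the Hermitian case, to study an atom at $E\in\R$, let $\mathrm c(t):=(t-i)/(t+i)$. Take $U_N=\mathrm c(A_N)$ and $V_N=\mathrm c(E-B_N)^*$. Then
\[
U_N-V_N^*=2i(A_N+i)^{-1}(A_N+B_N-E)(E-B_N+i)^{-1}.
\]
Comparing singular values, and using that $U_NV_N$ is normal, we get
\begin{equation}\label{cayley}
\mu_{A_N+B_N}([E-\varepsilon,E+\varepsilon])\leq\mu_{U_NV_N}(\{w:|w-1|\leq2\varepsilon\}).
\end{equation}
In both cases, the limiting ESD of $U_N$ and $V_N$ are images of $\mu$ and $\nu$ under injective maps. Their largest atoms thus have masses $Q(\mu)$ and $Q(\nu)$.

Let $q$ be the mass of $\rho$ at the chosen point. By independence and invariance, $\mu_{U_NV_N}$ has the same law as $\mu_{U_NPV_NP^*}$, with $P$ uniform and independent. Using the convergence in probability, we can find sizes $N_1<N_2<\cdots$ and deterministic realizations of $(U_{N_l},V_{N_l})$ whose ESD converge to the same limits and such that
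\[
\E_P\,\mu_{U_{N_l}PV_{N_l}P^*}(\{w:|w-1|\leq1/l\})\geq q-1/l .
\]
Let $\omega$ be a free ultrafilter on these sizes, and let $\rho'$ be the limit along $\omega$ of these mean ESD. Then $\rho'(\{1\})\geq q$. For $z\in(0,1)$, Proposition \ref{interpolation} gives
\[
-q\log(1-z^2)-\log2\leq-\int\log|1-z^2w|\,d\rho'(w)\leq\lim_\omega\FF_{U_N}(z)+\lim_\omega\FF_{V_N}(z).
\]
Divide by $-\log(1-z)$ and let $z\uparrow1$. By \eqref{kappa}, $q\leq\kappa_U+\kappa_V$. Propositions \ref{boundary} and \ref{core} give $\kappa_U\leq Q(\mu)/2$ and $\kappa_V\leq Q(\nu)/2$, which proves \eqref{main}. \qed

\subsection{Proof of Theorem \ref{thmB}}

Fix $E\in\R$, and take $\omega$ on a subsequence along which $\E\mu_{A_N+D_N}\to\rho$. Let $U_N=\mathrm c(A_N)$ and $y_N=\mathrm c(E-D_N)$. Then $y$ is an i.i.d.\ potential with finitely many colors, whose probabilities are the masses of the atoms of $\beta$. The spectral distribution of $Uy^*\in\M$ is the limit along $\omega$ of $\E\mu_{U_Ny_N^*}$. By \eqref{cayley} and Proposition \ref{core},
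\[
\rho(\{E\})\leq\nul(y)\leq\tfrac12(s+Q(\mu)).
\]
This is the first statement. For the second, apply it to the direct sums $A\oplus\cdots\oplus A$. For this sequence $\mu=\mu_A$, and the mean ESD of the perturbed matrix is constant, equal to $\E\mu_{A+D_N}$. \qed

\appendix
\section{An elementary inequality}

\begin{lemma}\label{elementary}
Let $k\geq2$, $0\leq b\leq M\leq1$ and $b\leq1/2$. Then
\[
1-(1-b)^{k-1}+(M-b)^{k-1}\leq M^{k-1}+kb(1-M^{k-2}).
\]
\end{lemma}

\begin{proof}
Let $\lambda=k-2$. There is equality if $\lambda=0$ or $b=0$, so assume that both are positive. If $\lambda\geq1$, the derivative in $b$ of the left-hand side is
\[
(\lambda+1)[(1-b)^\lambda-(M-b)^\lambda]\leq(\lambda+1)(1-M^\lambda)
\]
by convexity, and the result follows.

Let now $0<\lambda<1$. Fix $b$, and let $D(M)$ be the right-hand side minus the left-hand side. Then $D'(M)=M^\lambda\chi(b/M)$, where
\[
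\chi(u)=(\lambda+1)\big(1-(1-u)^\lambda\big)-\lambda(\lambda+2)u .
\]
The function $\chi$ is convex and vanishes at $0$. So, as $M$ increases, $D'$ changes sign at most once, from positive to negative. It is therefore enough to check the endpoints $M=1$ and $M=b$.

We have $D(1)=0$ and $D(b)=(\lambda+1)h(b)-h(1-b)$, where $h(u)=u-u^{\lambda+1}\geq0$. Since $h''$ is increasing, the function $h(u)-h(1-u)$ is concave on $[0,1/2]$. It vanishes at both ends of this interval. Hence $h(b)\geq h(1-b)$, and $D(b)\geq0$.
\end{proof}

\end{document}
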